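# Sharp integrality gaps for sensor placement with Hölder kernels: A-optimal design under mesh refinement and D-optimal design at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the additive integrality gap of the convex relaxation for placing $k$ sensors in a Bayesian linear inverse problem with Gaussian prior and independent Gaussian noise. The candidate sites lie in a $P$-dimensional cube, and the kernel is bounded and Hölder smooth of order $s>0$ in the sensor location. Under a Lipschitz assumption, Yu and Anitescu proved that the A- and D-optimal gaps tend to zero as the number $n$ of mesh cells grows. In their scaling, we show that the worst-case order of both gaps is exactly $n^{-\gamma}$, where $\gamma=\min\{2,1+2s/P\}$. A randomized rounding that never evaluates the kernel attains this order in expectation, and the lower bound applies to every binary design. For the D-criterion we determine the worst-case gap, up to constants depending on $s$ and $P$, for every budget and every noise level. In particular, for sensors of fixed precision, the worst-case D-optimal gap vanishes as $k\to\infty$ if and only if $2s/P>(\sqrt5-1)/2$.

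**Keywords** Optimal experimental design · Integrality gap · Randomized rounding · Bayesian inverse problem

**Mathematics Subject Classification** 62K05 · 90C10 · 68W20

## 1 Introduction

A basic task in design of experiments is to choose $k$ out of $n$ candidate sites so that the resulting measurements leave as little uncertainty as possible. Uncertainty is commonly measured by the trace (A-criterion) or the log-determinant (D-criterion) of the posterior covariance matrix. The usual approach to this integer program is to relax the binary weights, solve the convex problem, and round its solution. The quality of the resulting certificate is limited by the integrality gap, the difference between the binary and relaxed optimal values.

Yu and Anitescu [19] studied this gap for a discretized integral equation, where the number of parameters grows with the number of sites. They extended sum-up rounding (SUR) [17] to rectangular domains in $\mathbb R^P$. Their main results [19, Theorems 3 and 4] state that, under a Lipschitz condition, both gaps tend to zero as the mesh is refined. No rate is stated for the gaps; following the constants in the proofs gives $O(n^{-1/(4P)})$. Their later paper [20] retains convergence when the relaxation is solved approximately. Multidimensional SUR and its convergence rates have also been developed for mixed-integer control [11,15].

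A second line of work rounds designs for arbitrary regression vectors. With $m$ parameters and $k$ at least a constant multiple of $m$, one loses a factor $1+O(m/k)$ in the trace or in the $m$th root of the determinant, and this order is optimal [12,16]. Dereziński, Liang and Mahoney [3] give multiplicative guarantees for Bayesian design in terms of an effective dimension, and Li [13] bounds the gaps of several relaxations of regularized A-optimal design. These results do not use smoothness in the sensor location. As stated, they do not give a vanishing additive gap when $m$, $k$ and $n$ are comparable.

Here we determine the order of the gap for bounded kernels of Hölder smoothness $s$. Let $\beta$ be the signal-to-noise ratio of one sensor, defined in Sect. 2, and put

$$
\gamma=\min\{2,\,1+2s/P\},\qquad d=(\beta k)^{P/(P+2s)},
$$

$$
\mathcal R(k,\beta)=
\begin{cases}
\beta^2k^{2-\gamma}, & d\le 1,\\
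d\,(d/k)^{\gamma}, & 1\le d\le k,\\
d, & d\ge k.
\end{cases}
\tag{1}
$$

The number $d$ plays the role of an effective dimension. We prove that the worst-case D-optimal gap has order $\mathcal R(k,\beta)$ for all $k$ and $\beta$. The same holds for the A-optimal gap when $\beta k$ is bounded. The upper bounds hold for arbitrary sites in a cube, and they depend on neither $n$ nor $m$. There is no logarithmic loss, even at the critical smoothness $s=P/2$.

The scaling of [19] is $\beta\asymp1/n$. For Lipschitz kernels the worst-case gap is then of order $n^{-2}$ if $P\le2$ and $n^{-1-2/P}$ if $P\ge3$. We also show that the worst-case loss of SUR, run line by line on a uniform grid, is of order $n^{-2/P}$. Thus SUR is suboptimal in every dimension $P\ge2$. Sensors of fixed precision correspond to constant $\beta$, which is outside the scope of [19]. For such sensors and Lipschitz kernels, the worst-case D-optimal gap vanishes exactly when $P\le3$.

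Our rounding uses several known ideas. Rounding one binary digit at a time goes back to discrepancy theory [14], and Doerr [5] used it with cardinality constraints. Lemma 1 is the flight phase of the cube method [4], which was applied to nearby sites in [7]. Space-filling curves are used in [8,15]. The exponent $1+2s/P$ is the classical mean-square exponent of randomized quadrature [2]; see [6] for recent equal-weight rules. We also use optimality conditions of Kiefer–Wolfowitz type [1,10] and a low-rank estimate of the kind familiar from bounds on information gain [9,18]. Our contribution is the sharp law (1). Its proof requires, in addition, a scheme that alternates local rounding with reoptimization, a treatment of the critical smoothness, and examples that bound all binary designs at once.

Section 2 sets up the problem, and Sect. 3 describes the rounding. We prove the upper bounds in Sect. 4 and the lower bounds in Sect. 5. Section 6 discusses limitations. Appendix A completes the analysis of the rounding when $2s=P\ge3$.

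## 2 Estimation framework

Let $\Omega=[0,1]^P$, and let $x_1,\dots,x_n\in\Omega$ be distinct sites. We write $|x|$ for the maximum norm on $\mathbb R^P$, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s$ and $P$ and may change from line to line.

### 2.1 Parameter-to-observable map

In [19], the output $\int_{\Omega_{in}}f(x,y)u_0(y)\,dy$ is discretized at points $y_1,\dots,y_m$ with cell volume $\Delta_y=\operatorname{vol}(\Omega_{in})/m$. The prior covariance is $\sigma_{pri}I$ and the noise covariance is $\sigma_{noise}I$. Define

$$
a(x)=m^{-1/2}\big(f(x,y_1),\dots,f(x,y_m)\big)^T,\qquad
\beta=\frac{\sigma_{pri}}{\sigma_{noise}}\,m\Delta_y^2 .
\tag{2}
$$

For sensor weights $w\in[0,1]^n$, the posterior covariance is $\sigma_{pri}\Gamma(w)$, where

$$
\Gamma(w)=(I+G(w))^{-1},\qquad G(w)=\beta\sum_{i=1}^n w_i\,a(x_i)a(x_i)^T .
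$$

The variances and the ratio $n/m$ are fixed in [19], so $\beta\asymp1/n$ there. We allow any $\beta>0$.

Let $\kappa=\lceil s\rceil-1$. For a $\kappa$ times continuously differentiable map $a:\Omega\to\mathbb R^m$, put

$$
[a]_s=\max_{\partial}\ \sup_{x\ne x'}\frac{\|\partial a(x)-\partial a(x')\|}{|x-x'|^{s-\kappa}},
$$

where $\partial$ runs over the partial derivatives of order $\kappa$. Thus $s=1$ is the Lipschitz case.

**Definition 1** The map $a$ is *admissible* if $\sup_\Omega\|a\|\le1$ and $[a]_s\le1$.

The map in (2) is admissible whenever

$$
\sup_\Omega|f(\cdot,y_j)|\le1,\qquad [f(\cdot,y_j)]_s\le1,\qquad j=1,\dots,m.
\tag{3}
$$

Other bounds can be absorbed into $\beta$, and other rectangular domains are handled by rescaling.

On a box in $\Omega$ with sides at most $3r$, let $p$ be the Taylor polynomial of $a$ of degree $\kappa$ at a point of the box. Then, on that box,

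$$
\|a-p\|\le C[a]_s\,r^s,\qquad\text{and, if } s>1,\qquad \|\nabla(a-p)\|\le C[a]_s\,r^{s-1}.
\tag{4}
$$

### 2.2 Design of experiments problems

The criteria are $\phi_A(w)=\operatorname{tr}\Gamma(w)$ and $\phi_D(w)=\log\det\Gamma(w)$. Both are convex. Fix an integer budget $1\le k\le n$, and call $w\in[0,1]^n$ *feasible* if $\sum_iw_i=k$. The integrality gap is

$$
\operatorname{gap}(\phi)=\min\{\phi(z): z\text{ feasible and binary}\}-\min\{\phi(w):w\text{ feasible}\}.
$$

A site is *fractional* if $0<w_i<1$. Moving weight from one site to another shows that a relaxed minimizer satisfies

$$
\partial_i\phi(w)\ge\partial_j\phi(w)\qquad\text{whenever } w_i<1,\ w_j>0.
\tag{5}
$$

In particular, the gradient is constant on the fractional sites. If some weights are held fixed in the minimization, (5) holds among the others.

## 3 A randomized rounding procedure

The main step is to assign balanced random signs to a set of sites. We then apply this step to each binary digit of the weights.

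### 3.1 Basic reduction step

**Lemma 1** *Let $\xi_j\in[-1,1]$ and $h_j\in\mathbb R^q$ be finitely many numbers and vectors, with $q\ge0$. There are random $\xi'_j\in[-1,1]$ such that $\mathbb E\xi'_j=\xi_j$, $\sum_j(\xi'_j-\xi_j)h_j=0$, and at most $q$ of the $\xi'_j$ lie in $(-1,1)$. Moreover, for all matrices $v_j$ of a common size,*

$$
\mathbb E\Big\|\sum_j(\xi'_j-\xi_j)v_j\Big\|^2\le(q+1)\sum_j\|v_j\|^2 .
$$

*Proof* While more than $q$ coordinates lie in $(-1,1)$, take $q+1$ of them and a linear dependence among their vectors $h_j$. Move along this dependence, forward or backward, until a coordinate reaches $\pm1$. Choose the two probabilities so that the move has mean zero. Each move fixes a coordinate, so the process ends.

The moves $\delta^{(t)}$ are martingale differences with at most $q+1$ nonzero entries. By orthogonality and the Cauchy–Schwarz inequality, the left side is at most $(q+1)\sum_j\|v_j\|^2\,\mathbb E\sum_t(\delta^{(t)}_j)^2$. The last expectation equals $\mathbb E(\xi'_j)^2-\xi_j^2\le1$. □

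### 3.2 Signing algorithm

Let $X\subset\Omega$ consist of an even number $N$ of points. For a pair $e=(x,x')$ and a function $g$, write $|e|=|x-x'|$ and $g(e)=g(x)-g(x')$.

The Hilbert curve is a surjection $\chi:[0,1]\to\Omega$ with $|\chi(t)-\chi(t')|^P\le C|t-t'|$; see [8]. Choose a preimage of each point of $X$, sort the points accordingly, and split them into consecutive pairs. The parameter intervals of these pairs are disjoint, so

$$
\sum_e|e|^P\le C.
\tag{6}
$$

Each pair $e=(x,x')$ carries a variable $\xi_e$, initially zero. The pair is *undecided* while $|\xi_e|<1$. At the end, $x$ receives the sign $\xi_e$ and $x'$ the sign $-\xi_e$.

Let $g_1,\dots,g_q$ be the nonconstant monomials of degree at most $2\kappa$. To *reduce* a family of pairs means to apply Lemma 1 to it with $h_e=(g_1(e),\dots,g_q(e))$. This preserves $\sum_e\xi_eg(e)$ for every polynomial $g$ of degree at most $2\kappa$.

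The dyadic cubes of level $j$ partition $\Omega$ into cubes of side $2^{-j}$. For such a cube $Q$, let $3Q$ be the closed concentric cube with three times its side, and let $Q^*=3Q\cap\Omega$. *Attach* $e=(x,x')$ to the dyadic cube $Q\ni x$ whose side $r$ satisfies $r/2<|e|\le r$. Both points then lie in $Q^*$.

Visit the cubes with attached pairs, and all their ancestors, from fine to coarse. At a cube $Q$ do the following.

1. Reduce the pairs attached to $Q$. Let $\mathcal I_Q$ consist of those still undecided, together with the pairs passed up by the children of $Q$.
2. Reduce $\mathcal I_Q$, and pass its undecided pairs to the parent of $Q$.

At most $q$ pairs leave each cube. Hence $\mathcal I_Q$ has at most $(2^P+1)q$ pairs. They all lie in $Q^*$ and have length at most the side of $Q$. After visiting $\Omega$, round the remaining variables to $\pm1$ independently and without bias.

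If $s\le1$, then $q=0$, and the algorithm simply tosses a fair coin for each pair. If $2s=P\ge3$, we use the modification in Appendix A.

### 3.3 Properties of the rounding

In the next two results, the map $b$ needs to be bounded by one only at the sites being rounded. This will be essential in Sect. 4.2.

**Lemma 2** *The signs $(\epsilon_x)_{x\in X}$ have mean zero and sum to zero. If $b:\Omega\to\mathbb R^m$ satisfies $[b]_s\le1$ and $\|b\|\le1$ on $X$, then*

$$
\mathbb E\Big\|\sum_{x\in X}\epsilon_x\,b(x)b(x)^T\Big\|^2\le CN^{2-\gamma}.
$$

*Proof* The first assertion holds by construction. Put $\Phi=bb^T$ and $Z=\sum_e\xi_e\Phi(e)$. Define the *cost* of an operation as the expected squared norm of the change it makes in $Z$. Every change has conditional mean zero, so the quantity to be bounded is the sum of the costs.

For a dyadic cube $Q$ of side $r$, let $p$ be the Taylor polynomial of $b$ at its center, and let $R=b-p$. Set

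$$
\Psi_Q=\Phi-pp^T=bR^T+Rb^T-RR^T .
\tag{7}
$$

By (4), $\|\Psi_Q\|\le Cr^s$ on $X\cap Q^*$. The entries of $pp^T$ have degree at most $2\kappa$, so a reduction changes $Z$ and $\sum_e\xi_e\Psi_Q(e)$ by the same amount. By Lemma 1, reducing a family $\mathcal F$ of pairs in $Q^*$ costs at most

$$
(q+1)\sum_{e\in\mathcal F}\|\Psi_Q(e)\|^2\le Cr^{2s}\,\#\mathcal F .
\tag{8}
$$

All applications of step 1 therefore cost at most $C\sum_e|e|^{2s}\le CN^{2-\gamma}$. Here we use (6), together with Hölder's inequality if $2s<P$. The final independent rounding costs at most $C$. If $s\le1$, step 2 is empty and we are done. This covers $2s=P\le2$.

At most $\min\{N,2^{jP}\}$ cubes of level $j$ are visited. If $2s\ne P$, all applications of step 2 thus cost at most

$$
C\sum_{j\ge0}\min\{N,2^{jP}\}\,2^{-2js}\le CN^{2-\gamma}.
$$

The remaining case, $2s=P\ge3$, is proved in Appendix A. □

**Theorem 1** *For every feasible $w$ there is a random feasible binary vector $z$ with $\mathbb Ez=w$, whose distribution depends only on $w$, $s$ and the sites, and which has the following property. If $[b]_s\le1$ and $\|b(x_i)\|\le1$ at every fractional site of $w$, then*

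$$
\mathbb E\Big\|\sum_i(z_i-w_i)\,b(x_i)b(x_i)^T\Big\|^2\le Ck^{2-\gamma}.
$$

*Proof* Let $j_0=\lceil\log_2n\rceil$. Consider the weights that are not multiples of $2^{-j_0}$, and let each vary between its two neighboring multiples. After rescaling these intervals to $[-1,1]$, apply Lemma 1 with $q=1$ and all $h_j=1$. The sum is preserved, and at most one weight fails to become a multiple of $2^{-j_0}$. Since the sum is an integer, none fails. This step contributes a second moment of at most $n4^{-j_0}\le1$.

Now let $j=j_0,j_0-1,\dots,1$, and suppose that all weights are multiples of $2^{-j}$. Let $X$ consist of the sites whose weights are odd multiples. These sites were fractional in $w$. Their number is even and at most $2^jk$, because the weights sum to $k$. Add $2^{-j}\epsilon_x$ to the weight at each $x\in X$, with signs from Lemma 2. The weights remain feasible and become multiples of $2^{-j+1}$.

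The final vector is binary. All changes have conditional mean zero, so the second moment in the statement is at most

$$
1+C\sum_{j\ge1}4^{-j}(2^jk)^{2-\gamma}\le Ck^{2-\gamma}.\qquad\square
$$

Since $\mathbb Ez=w$, weights equal to $0$ or $1$ are unchanged. For $s\le1$ the procedure takes $O(n\log n)$ arithmetic operations and random draws once the sites are sorted along the curve.

## 4 Approximation of the design criteria

We first show that the rounding error enters the criteria only through its square.

**Lemma 3** *Let $w,w'\in[0,1]^n$. Put $\Gamma=\Gamma(w)$, $\Delta=G(w')-G(w)$ and $H=\Gamma^{1/2}\Delta\Gamma^{1/2}$. For both criteria,*

$$
\phi(w')-\phi(w)-\nabla\phi(w)^T(w'-w)\le\|\Delta\|^2 .
$$

*For $\phi_D$, the left side is also at most $\|H\|^2$, provided that $\|H\|\le1/2$.*

*Proof* The resolvent identity gives $\Gamma(w')=\Gamma-\Gamma\Delta\Gamma+\Gamma\Delta\Gamma(w')\Delta\Gamma$. Both covariance matrices lie between $0$ and $I$, so the last term has trace at most $\|\Delta\|^2$. This proves the claim for $\phi_A$.

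Let $\Gamma_t=\Gamma(w+t(w'-w))$. The second derivative of $\phi_D$ along this segment is $\|\Gamma_t^{1/2}\Delta\Gamma_t^{1/2}\|^2\le\|\Delta\|^2$, which gives the first claim for $\phi_D$. Finally, the left side for $\phi_D$ equals $\operatorname{tr}H-\log\det(I+H)$, and $t-\log(1+t)\le t^2$ for $|t|\le1/2$. □

### 4.1 A bound for both criteria

**Theorem 2** *Let $a$ be admissible, let $w$ be feasible, and let $z$ be the rounding of Theorem 1. For $\phi\in\{\phi_A,\phi_D\}$,*

$$
\mathbb E\phi(z)\le\phi(w)+C\beta^2k^{2-\gamma}.
$$

*In particular, $\operatorname{gap}(\phi)\le C\beta^2k^{2-\gamma}$.*

*Proof* Apply Lemma 3 with $w'=z$. The linear term has mean zero, and Theorem 1 with $b=a$ bounds $\mathbb E\|\Delta\|^2$. □

For $s=1$ the signs of different pairs are independent, so the proof needs only that $aa^T$ is bounded and Lipschitz on the sites. This follows from the hypothesis of [19, Sect. 4] that the products $f(x,y)f(x,y')$ of the continuous kernel are uniformly Lipschitz in $x$. Theorem 2 therefore holds under the original hypothesis, with a constant that depends on these bounds.

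The theorem also holds for a prior covariance $\sigma_{pri}\Sigma$ with $0\prec\Sigma\preceq I$. One replaces $a$ by the admissible map $\Sigma^{1/2}a$ and $\phi_A$ by $\operatorname{tr}(\Sigma\Gamma)$; the proof of Lemma 3 is unchanged.

### 4.2 D-optimal design at every noise level

When $\beta k$ is large, the error should be measured relative to the posterior, that is, through $H$. We need a bound on the effective dimension.

**Lemma 4** *Let $a$ be admissible. If $w\in[0,1]^n$ is supported in $D$ cubes of side $r$ in $\Omega$, then*

$$
\operatorname{tr}\big(G(w)\Gamma(w)\big)\le C\Big(D+\beta r^{2s}\sum_iw_i\Big).
\tag{9}
$$

*Moreover, $\log\det(I+G(w))\le Cd$ for every feasible $w$.*

*Proof* Take a Taylor polynomial of $a$ in each cube, and let $\Pi$ be the orthogonal projection onto the span of all their coefficients. Its rank is at most $CD$. By (4), $\|(I-\Pi)a\|\le Cr^s$ on these cubes. Use $G\Gamma\preceq I$ to bound the trace on the range of $\Pi$, and $G\Gamma\preceq G$ on its orthogonal complement. This gives (9).

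For feasible $w$ it follows that $\operatorname{tr}(G\Gamma)\le Cd$. Indeed, for $d\ge1$ take $r=1/\lceil d^{1/P}\rceil$, and for $d\le1$ use $\operatorname{tr}G\le\beta k\le d$. Applying this bound with $t\beta$ in place of $\beta$, we obtain

$$
\log\det(I+G)=\int_0^1\operatorname{tr}\big(tG(I+tG)^{-1}\big)\frac{dt}{t}
\le Cd\int_0^1t^{\frac{P}{P+2s}-1}dt\le Cd.\qquad\square
$$

**Theorem 3** *For every admissible $a$, every set of sites, every budget $k$ and every $\beta>0$,*

$$
\operatorname{gap}(\phi_D)\le C\,\mathcal R(k,\beta).
$$

Rounding all weights at once need not give $\|H\|\le1/2$. We therefore round a small batch, freeze it, and solve the relaxation again. The optimality condition then bounds the influence of every fractional sensor, as long as enough budget remains per cube. Taking each batch from the lightest cube guarantees this.

*Proof* Theorem 2 covers $d\le1$, so assume $d\ge1$. Partition $\Omega$ into $D=J^P$ cubes of side $1/J$, where $J=\lceil d^{1/P}\rceil$. Then $d\le D\le2^Pd$. Put $\ell=\lfloor k/D\rfloor$.

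Since $\phi_D\le0$, Lemma 4 gives $\operatorname{gap}(\phi_D)\le Cd$. This proves the theorem when $\ell$ is smaller than any fixed constant. We may thus assume $\ell\ge\ell_0$, where $\ell_0=\ell_0(s,P)\ge1$ is chosen below. Note that

$$
\beta J^{-2s}\le d/k\le1/\ell .
\tag{10}
$$

*Choice of the batch.* At each stage some sites are frozen at binary values, and the remaining, free, sites lie in $D'$ cubes that we call open. Let $k'$ be the budget left for the free sites. We maintain feasibility and the inequality

$$
k'\ge\ell D'.
\tag{11}
$$

Initially all sites are free and all cubes are open.

While $D'\ge1$, let $w$ minimize $\phi_D$ over the feasible vectors with the given frozen values. Let $Q$ be an open cube of least free weight. Write $w(Y)$ for the total weight of a set $Y$ of sites, and distinguish two cases.

(a) If the free weight of $Q$ is at most $2\ell$, let $Y$ consist of all its free sites, and close $Q$.

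(b) Otherwise, choose a set $Y$ of free sites in $Q$ with $\lfloor w(Y)\rfloor=\ell$. This is possible because each weight is at most one.

We will freeze $Y$ with exactly $\lfloor w(Y)\rfloor$ sensors. In case (a) the remaining budget is at least $k'(1-1/D')\ge\ell(D'-1)$. In case (b) it is at least $2\ell D'-\ell\ge\ell D'$. Hence (11) persists. There are at most $D+k/\ell\le3D$ stages.

*Influence of a fractional sensor.* Put $b(x)=\sqrt\beta\,\Gamma(w)^{1/2}a(x)$, so that $\partial_i\phi_D(w)=-\|b(x_i)\|^2$. Let $G'$ be the part of $G(w)$ contributed by the free sites. For a fractional site $i$, condition (5) gives

$$
k'\|b(x_i)\|^2\le\sum_{j\text{ free}}w_j\|b(x_j)\|^2
=\operatorname{tr}\big(\Gamma(w)G'\big)\le\operatorname{tr}\big((I+G')^{-1}G'\big).
$$

By (9), (10) and (11), there is a constant $C_1\ge1$ such that

$$
\|b(x_i)\|^2\le C\big(D'/k'+\beta J^{-2s}\big)\le C_1/\ell .
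\tag{12}
$$

*Rounding the batch.* Let $\delta=w(Y)-\lfloor w(Y)\rfloor$. Transfer total weight $\delta$ from the fractional sites in $Y$ to the fractional sites outside $Y$. This is possible because the sum of $w_i$ over the former and the sum of $1-w_i$ over the latter are both nonnegative and congruent to $\delta$ modulo one. By (12), the transfer contributes a matrix of norm at most $2C_1/\ell$ to $H$.

The weights in $Y$ now have an integer sum of at most $2\ell$. If this sum is zero, they are already binary. Otherwise, rescale $Q$ to the unit cube. By (10), (12) and $\Gamma(w)\preceq I$, the rescaled map $\sqrt{\ell/C_1}\,b$ satisfies the hypotheses of Theorem 1. Some outcome of that rounding on $Y$ therefore contributes a matrix of squared norm at most $C\ell^{-2}\ell^{2-\gamma}$.

Let $w'$ be the resulting feasible vector. Since $\gamma\le2$, we have $\|H\|^2\le C\ell^{-\gamma}$. Choose $\ell_0$ so that this is at most $1/4$. Only fractional weights have changed, and their sum is preserved, so $\nabla\phi_D(w)^T(w'-w)=0$ by (5). Lemma 3 gives

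$$
\phi_D(w')\le\phi_D(w)+C\ell^{-\gamma}.
$$

Freeze $Y$ at the values of $w'$. The next minimization cannot give a value above $\phi_D(w')$.

When no cube is open, the design is feasible and binary. Its value exceeds the original relaxed optimum by at most $CD\ell^{-\gamma}\le Cd(d/k)^\gamma$. □

## 5 Worst-case examples

### 5.1 Lower bounds for all binary designs

By the *uniform grid* we mean the centers of the $n=\nu^P$ congruent cubes that partition $\Omega$.

**Theorem 4** *There is $n_*=n_*(P)$ with the following property. Let $K\ge2$, let the sites form a uniform grid with $n\ge n_*$, and suppose that*

$$
m\ge n,\qquad 2\max\{k,d\}\le n\le K\max\{k,d\}.
$$

*For each $\phi\in\{\phi_A,\phi_D\}$ there is a kernel satisfying (3) for which $\operatorname{gap}(\phi)\ge c\,\mathcal R(k,\beta)$, where $c=c(s,P,K)>0$.*

The proof exploits two advantages of a relaxed design. It can spread its weight over more than $k$ sites, and it can give a noninteger number of sensors to a region.

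*Proof* Constants in this proof may also depend on $K$. Up to an additive constant, $\phi(w)=-\operatorname{tr}\varphi(G(w))$, where $\varphi(t)=t/(1+t)$ for the A-criterion and $\varphi(t)=\log(1+t)$ for the D-criterion. Both functions vanish at zero and are increasing and strictly concave, with $\varphi''\le-c$ on $[0,2]$.

*The construction.* Put $\bar d=\max\{1,d\}$. Let $\nu_0=\nu_0(P)$ be a large integer, and let $n_*=(2\nu_0)^P$. Let $J$ be the largest even integer not exceeding $\min\{2\bar d^{1/P},\nu/\nu_0\}$. Partition $\Omega$ into $D=J^P$ congruent cubes $Q$. Then $c\bar d\le D\le2^P\bar d$.

By translating and scaling a fixed smooth function, choose $0\le\theta_Q\le1$ supported in the interior of $Q$ and equal to one on the concentric cube of volume $0.9/D$. For large $\nu_0$ we have $n/D\ge20$, and this inner cube contains at least $0.8n/D$ sites. Mark $M=\lceil3n/(4D)\rceil$ of them in each $Q$. With $N=DM$, we have

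$$
\rho:=k/N\le2/3,\qquad N+D\le n\le m .
$$

For each marked site choose, in the same way, a smooth function $\vartheta_i$ supported inside its mesh cell, with $\vartheta_i(x_i)=1$.

Take distinct vectors $u_Q$ and $v_i$ from the orthonormal discrete cosine basis of $\mathbb R^m$, whose entries are bounded by $\sqrt{2/m}$. Define

$$
\sqrt\beta\,a(x)=\sum_Q\sqrt{\alpha_Q}\,\theta_Q(x)u_Q+\sqrt\eta\sum_{i\text{ marked}}\vartheta_i(x)v_i .
$$

The supports within each sum are disjoint. Hence the kernel $f(x,y_j)=\sqrt m\,a_j(x)$ satisfies (3) provided that

$$
0\le\alpha_Q\le c_0\beta D^{-2s/P},\qquad0\le\eta\le c_0\beta n^{-2s/P}
\tag{13}
$$

for a small constant $c_0$.

Suppose that a binary design $z$ selects $k_Q$ sites in $Q$. The Gram matrix of its vectors $\sqrt\beta\,a(x_i)$ is at most $\eta I$ plus a block diagonal matrix. The block of $Q$ is positive semidefinite, has rank at most one, and has trace at most $\alpha_Qk_Q$. Monotonicity of eigenvalues gives

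$$
\operatorname{tr}\varphi(G(z))\le k\varphi(\eta)+\sum_Q\big[\varphi(\eta+\alpha_Qk_Q)-\varphi(\eta)\big].
\tag{14}
$$

We first treat $d\le k$. Put $\lambda=\beta\bar d^{-2s/P}$. Then

$$
\lambda k\le\bar d\le k,\qquad \mathcal R(k,\beta)=\lambda^2\bar d\,\max\{1,(k/\bar d)^{1-2s/P}\}.
\tag{15}
$$

*Spreading the weight.* Take all $\alpha_Q$ equal to $\alpha=c_1\lambda$, and take $\eta=c_1\beta n^{-2s/P}$. For small $c_1$, (13) holds, and both $\eta$ and $\omega=\alpha k/D$ are at most one. By concavity, the right side of (14) is at most

$$
k\varphi(\eta)+D\big[\varphi(\eta+\omega)-\varphi(\eta)\big].
$$

The relaxed design $w$ with weight $\rho$ at each marked site has

$$
\operatorname{tr}\varphi(G(w))=N\varphi(\rho\eta)+D\big[\varphi(\rho\eta+\omega)-\varphi(\rho\eta)\big].
$$

Concavity also gives $N\varphi(\rho\eta)\ge k\varphi(\eta)$. Therefore

$$
\operatorname{gap}(\phi)\ge D\int_0^\omega\!\!\int_{\rho\eta}^{\eta}-\varphi''(t+t')\,dt'\,dt
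\ge c\,\alpha k\eta\ge c\lambda^2\bar d\,(k/\bar d)^{1-2s/P},
\tag{16}
$$

where the last step uses $n\le Kk$. If $k<D$, then $1\le k/\bar d\le2^P$, and (16) already proves the claim.

*Half-integer allocations.* Suppose that $k\ge D$, and now take $\eta=0$. Since $D$ is even, there are $t_Q\in\{\frac12,\frac32,\dots\}$ with $\sum_Qt_Q=k$ and $|t_Q-k/D|<1$. They satisfy $t_Q\le\min\{2k/D,M\}$.

Let $\tau=c_2\lambda$, with $c_2$ so small that $\tau t_Q\le1/4$ for all $Q$. On $[0,1]$ the continuous function $t\varphi'(t)$ runs from zero to at least $1/4$. We can therefore choose $\alpha_Q$ with

$$
\alpha_Qt_Q\le1,\qquad\alpha_Q\varphi'(\alpha_Qt_Q)=\tau .
$$

Since $1/4\le\varphi'\le1$ on $[0,1]$, we have $\tau\le\alpha_Q\le4\tau$. Thus (13) holds for small $c_2$.

The concave function $t\mapsto\varphi(\alpha_Qt)-\tau t$ has its maximum at $t_Q$. Its second derivative is at most $-c\tau^2$ on $[t_Q-\frac12,t_Q+\frac12]\subset[0,2t_Q]$. Consequently, for every integer $k_Q\ge0$,

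$$
\varphi(\alpha_Qk_Q)\le\varphi(\alpha_Qt_Q)+\tau(k_Q-t_Q)-c\tau^2 .
$$

When we insert this in (14), the linear terms cancel. The relaxed design with weight $t_Q/M$ at the marked sites of $Q$ has value $\sum_Q\varphi(\alpha_Qt_Q)$. Hence $\operatorname{gap}(\phi)\ge cD\tau^2\ge c\lambda^2\bar d$. By (15) and (16), one of the two kernels proves the theorem for $d\le k$.

*The case $d>k$.* Take $\alpha_Q=0$ and $\eta=c_3/\rho$. This satisfies (13) for small $c_3$, because $N\le n\le Kd$ and $\beta d^{-2s/P}=d/k$. Compare (14) with the design that has weight $\rho$ at the marked sites. Since $\rho\varphi(c_3/\rho)$ increases with $\rho$, strict concavity gives

$$
\operatorname{gap}(\phi)\ge N\big[\varphi(c_3)-\rho\varphi(c_3/\rho)\big]
\ge N\big[\varphi(c_3)-\tfrac23\varphi(\tfrac32c_3)\big]\ge cd.\qquad\square
$$

### 5.2 Consequences

**Corollary 1** (Mesh refinement) *If $\beta\asymp1/n$, both gaps are $O(n^{-\gamma})$, uniformly over admissible maps, sites and budgets. For large uniform grids with $m\ge n$ and $k=\lfloor rn\rfloor$, where $r\in(0,1/2]$ is fixed, the supremum of either gap over kernels satisfying (3) is $\Theta(n^{-\gamma})$.*

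*Proof* The upper bound is Theorem 2 with $k\le n$. In the second assertion $d$ is bounded and $\mathcal R(k,\beta)\asymp n^{-\gamma}$, so Theorem 4 applies. □

For example, the gravity surveying kernel of [19, Sect. 5] is Lipschitz on a square. Its gaps are $O(h^4)$ in the mesh width $h=n^{-1/2}$.

**Corollary 2** (General noise level) *Fix $k$ and $\beta$, and take the supremum of the gap over $n$, $m$, the sites and all admissible maps.*

(i) *For the D-criterion, this supremum lies between $c\,\mathcal R(k,\beta)$ and $C\,\mathcal R(k,\beta)$.*

(ii) *The same holds for the A-criterion if $\beta k\le B$, with $C$ also depending on $B$.*

(iii) *For fixed $\beta$ and $k\to\infty$, the supremum for the D-criterion has order $k^{(P-2s\gamma)/(P+2s)}$. It tends to zero if and only if $2s/P>(\sqrt5-1)/2$.*

*Proof* Theorems 2 and 3 give the upper bounds. For the lower bounds, apply Theorem 4 with $m=n$ equal to the least $P$th power that is at least $\max\{n_*,2k,2d\}$. Then $K$ can be chosen to depend only on $P$.

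For fixed $\beta$ and large $k$, the middle case of (1) applies. With $t=2s/P$, its exponent is negative exactly when $t\min\{2,1+t\}>1$. □

For Lipschitz kernels, the orders in (iii) are $k^{-1}$, $k^{-1/2}$, $k^{-1/15}$ and $k^{1/6}$ in dimensions one to four.

### 5.3 Comparison with sum-up rounding

**Proposition 1** *Let $s=1$ and $\beta\asymp1/n$, let the sites form a uniform grid, and let $\phi$ be either criterion.*

(i) *Let $a$ be admissible. Apply SUR to a relaxed minimizer along a path through the sites of length $O(n^{1-1/P})$, such as the line-by-line path. Then $\phi$ increases by $O(n^{-2/P})$.*

(ii) *Let $n$ be even, $k=n/2$ and $m\ge2$. Consider any deterministic rule that produces a feasible binary design from the relaxed weights and the sites alone. There are a kernel satisfying (3) and a relaxed minimizer for which the rule increases $\phi$ by at least a constant multiple of $n^{-2/P}$.*

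*Proof* (i) Number the sites along the path. SUR keeps the partial sums of $w_i-z_i$ in $(-\frac12,\frac12]$. It thus preserves the budget and leaves binary weights unchanged, so the linear term in Lemma 3 vanishes by (5). Summation by parts gives

$$
\|\Delta\|\le C\beta\sum_i|x_{i+1}-x_i|=O(n^{-1/P}).
$$

(ii) Let $z$ be the output for $w\equiv1/2$, and put $\zeta_i=2z_i-1$. Then $\sum_i\zeta_i=0$. Take two discrete cosine vectors $u,v$, and functions $\vartheta_i$ at all sites as in the proof of Theorem 4. For small $c_1$, the map

$$
a(x)=c_1\Big(u+n^{-1/P}\sum_i\zeta_i\vartheta_i(x)\,v\Big)
$$

comes from a kernel satisfying (3). We have $G(w)=\omega uu^T+\omega'vv^T$, where $\omega=c_1^2\beta k\asymp1$ and $\omega'=\omega n^{-2/P}$. All entries of $\nabla\phi(w)$ are equal, so $w$ is a relaxed minimizer. The matrix $G(z)$ has rank one and trace $\omega+\omega'$. The increase in $\phi$ is therefore $\varphi(\omega)+\varphi(\omega')-\varphi(\omega+\omega')$, which has order $\omega\omega'$. □

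## 6 Conclusions

For bounded kernels of Hölder smoothness $s$, we have replaced the convergence theorems of [19] by the exact worst-case order $n^{-\min\{2,1+2s/P\}}$. For D-optimal design, the worst-case order is given by (1) at every budget and noise level.

The results have several limitations. For the A-criterion with unbounded $\beta k$, Theorems 2 and 4 give bounds that do not match. The kernels in the lower bounds depend on the mesh, budget and noise level, so a particular kernel may have a smaller gap. The construction in Theorem 3 uses the kernel and solves up to $O(1+d)$ relaxations. Finally, we have not optimized the dependence of the constants on $s$ and $P$, and we have not tested the procedures numerically.

## A Rounding at the critical smoothness

We prove Lemma 2 for $2s=P\ge3$. In this case the bound (8) for step 2 would add a constant for each dyadic level. To avoid this loss, we reserve short pairs in every cube that is well filled by $X$ and use them to cancel the moments of longer pairs. The remaining cubes have holes, and a packing argument of the kind used for porous sets bounds their total volume. A subcube of *depth* $t$ in a dyadic cube of side $r$ is a dyadic subcube of side $2^{-t}r$.

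### A.1 Reserved pairs

Let $L=\lceil\log_2(4P)\rceil$, and let $t_0\ge1$ be a large integer depending only on $P$. Starting from $X_0=X$, we define sets $X_0\supset X_1\supset\cdots$.

At stage $j$, call a dyadic cube *full* if all its subcubes of depth $L$ meet $X_j$. Call a cube $Q$ of level $j$ *live* if it meets $X_j$. For such a cube, let $t(Q)$ be the least $t\ge0$ for which fewer than half of its subcubes of depth $t+1$ are full. This number is finite because $X$ is finite. Call $Q$ *rich* if $t(Q)\ge t_0$.

Let $Q$ be rich, with side $r$, and put

$$
t=t(Q),\qquad u=\lceil(t+t_0)/P\rceil,\qquad B_Q=2^{uP-t}.
$$

Then $2t_0/P\le u\le t$ and $2^{t_0}\le B_Q\le2^{t_0+P}$. At least half of the subcubes of depth $t$ are full. Hence at least half of the subcubes of depth $u$ contain a full subcube of depth $t$. Select one such full subcube in each of them, and let $V_Q$ be the union of these subcubes of depth $u$.

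Index the subcubes of depth $L$ of a selected cube by $\{0,\dots,2^L-1\}^P$. For $i=1,\dots,P$, reserve a pair of points of $X_j$ from the subcubes with indices $(i,\dots,i)+2^{L-1}\mathbf e_i$ and $(i,\dots,i)$. These $P$ pairs are disjoint. Their difference vectors $\delta_i$ satisfy $|\delta_i-2^{-t-1}r\mathbf e_i|\le2^{-t}r/(4P)$, so

$$
\sum_{i=1}^P|v^T\delta_i|\ge\tfrac14\,2^{-t}r\,\|v\|_1\qquad\text{for all } v\in\mathbb R^P.
\tag{17}
$$

Let $\mathcal D_Q$ be the family of all pairs reserved for $Q$. Then

$$
|e|\le2^{-t}r\quad(e\in\mathcal D_Q),\qquad\sum_{e\in\mathcal D_Q}|e|\le PB_Qr .
\tag{18}
$$

Obtain $X_{j+1}$ by deleting from $X_j$ all points reserved at level $j$. The sets eventually stabilize at a set $X_\infty$ of even cardinality.

**Lemma 5** $\displaystyle\sum_{Q\text{ live}}2^{-t(Q)}\operatorname{vol}(Q)\le C.$

*Proof* Let $U_j$ be the union of the live cubes of level $j$. These sets decrease. If $Q$ has level $j$ and $t(Q)=t$, then more than half of its subcubes of depth $t+1$ contain a cube of level $j+t+1+L$ that misses $X_j$. Thus

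$$
\operatorname{vol}(Q)\le2^{LP+1}\operatorname{vol}(Q\setminus U_{j+t+1+L}).
$$

Summing over such $Q$ and telescoping in $j$ gives

$$
\sum_{Q:\,t(Q)=t}\operatorname{vol}(Q)\le2^{LP+1}\sum_{j\ge0}\big(\operatorname{vol}U_j-\operatorname{vol}U_{j+t+1+L}\big)\le2^{LP+1}(t+1+L).
$$

Multiply by $2^{-t}$ and sum over $t$. □

**Lemma 6** *If $t_0$ is large enough, the following hold for every rich cube $Q$ of side $r$ and every pair $e$ in $Q^*$, with constants independent of $t_0$.*

(i) *There are coefficients with $|c_{e,e'}|\le C_0|e|/(B_Qr)$ such that $h_e=\sum_{e'\in\mathcal D_Q}c_{e,e'}h_{e'}$.*

(ii) *For $b$ as in Lemma 2, $\|\Psi_Q(e)\|\le Cr^{s-1}|e|$.*

*Proof* We use the following fact. For a cube $Q$ of side one, a measurable $V\subset Q$ of volume at least $1/2$, and a polynomial $g$ of degree at most $2\kappa$,

$$
\sup_{3Q}|g|\le C\int_V|g|.
\tag{19}
$$

Indeed, the infimum of the integral over all such $V$ is continuous and homogeneous in $g$. It is positive for $g\ne0$, because the zero set of $g$ is null. Compactness of the unit sphere of polynomials gives (19). By equivalence of norms, the derivatives of $g$ on $3Q$ are also bounded by $C\sup_{3Q}|g|$.

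(i) Use coordinates in which $Q$ has side one. Let $g$ have degree at most $2\kappa$, with $\sup_{3Q}\|\nabla g\|_1=1$. Consider a subcube of depth $u$ in $V_Q$ and a point $x$ in it. On that subcube, $\nabla g$ differs from $\nabla g(x)$ by $O(2^{-u})$. By (17), the sum of $|g(e')|$ over its $P$ pairs in $\mathcal D_Q$ is at least $2^{-t}(\frac14\|\nabla g(x)\|_1-C2^{-u})$.

Average over $x$, sum over these subcubes, and apply (19) to the partial derivatives of $g$. For large $t_0$, and hence large $u$, we get

$$
\sum_{e'\in\mathcal D_Q}|g(e')|\ge B_Q\Big(\frac14\int_{V_Q}\|\nabla g\|_1-C2^{-u}\Big)\ge cB_Q .
$$

Also $|g(e)|\le|e|$. In the original coordinates, every polynomial $g$ of degree at most $2\kappa$ therefore satisfies

$$
|g(e)|\le\frac{C_0|e|}{B_Qr}\sum_{e'\in\mathcal D_Q}|g(e')| .
$$

As a function of the coefficients of $g$, the right side is the support function of the compact convex set $\{\sum_{e'}c_{e'}h_{e'}:|c_{e'}|\le C_0|e|/(B_Qr)\}$. By separation, this set contains $h_e$.

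(ii) Let $p$ and $R$ be as in (7). By (4), $\|p\|\le C$ on $X\cap Q$. Each subcube of depth $u$ in $V_Q$ meets $X$. Apply (19), after rescaling, to $g=v^Tp$ for a unit vector $v$. This gives

$$
\sup_{3Q}|g|\le C+C2^{-u}\sup_{3Q}|g|.
$$

For large $t_0$ we conclude that $\|p\|\le C$ and $\|\nabla p\|\le C/r$ on $3Q$. Since $\Psi_Q=pR^T+Rp^T+RR^T$, (4) gives $\|\nabla\Psi_Q\|\le Cr^{s-1}$ on the convex set $Q^*$. Integrate along $e$. □

### A.2 The modified algorithm

Fix $t_0$ so large that Lemma 6 holds and $2^{t_0}\ge2(2^P+1)qC_0$. Pair the points of $X_\infty$ along the Hilbert curve, and attach these pairs as in Sect. 3.2. Together with the reserved pairs they partition $X$. All variables start at zero.

Visit the rich cubes, the cubes with attached pairs, and all their ancestors, from fine to coarse. All these cubes are live. At a cube that is not rich, perform steps 1 and 2 as before. At a rich cube, replace step 2 by the following two steps.

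**2a.** For each $e\in\mathcal I_Q$ in turn, round $\xi_e$ to $\pm1$ without bias. If the change is $\delta$, subtract $\delta c_{e,e'}$ from $\xi_{e'}$ for every $e'\in\mathcal D_Q$.

**2b.** Reduce $\mathcal D_Q$, and pass its undecided pairs to the parent.

The variables in $\mathcal D_Q$ are zero before step 2a. They stay in $[-1,1]$ by the choice of $t_0$, since $|\delta|\le2$, $|e|\le r$ and $\#\mathcal I_Q\le(2^P+1)q$. All changes have conditional mean zero, and none depends on $b$. It remains to add the costs.

Step 1 and the final independent rounding cost at most $C$ in total, by (6) and (8).

At a cube that is not rich we have $t(Q)<t_0$. By (8), step 2 there costs at most $Cr^P\le C2^{-t(Q)}\operatorname{vol}(Q)$.

At a rich cube, the left side of (8), Lemma 6(ii) and (18) bound the cost of step 2b by

$$
Cr^{P-2}\sum_{e\in\mathcal D_Q}|e|^2\le C2^{-t(Q)}\operatorname{vol}(Q).
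$$

In step 2a the polynomial part cancels by Lemma 6(i). The change in $Z$ caused by $e$ is therefore

$$
\delta\Big(\Psi_Q(e)-\sum_{e'\in\mathcal D_Q}c_{e,e'}\Psi_Q(e')\Big).
$$

By Lemma 6 and (18), its squared norm is at most $Cr^{P-2}|e|^2$. If $e$ is attached to $Q$, this is at most $C|e|^P$, and these terms have a bounded sum by (6).

Otherwise, $e$ is one of at most $q$ pairs passed up by a child $Q'$. Then $|e|\le C2^{-t(Q')}r$. This follows from (18) if $Q'$ is rich, and from $t(Q')<t_0$ if it is not. The pairs from $Q'$ thus cost at most $C2^{-t(Q')}\operatorname{vol}(Q')$.

By Lemma 5, the sum of all costs is at most $C$. Since $\gamma=2$, this completes the proof of Lemma 2. □
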